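# THE EXACT WORST-CASE CONTRACTION EXPONENT OF GAUSSIAN KERNEL STICK-BREAKING MIXTURES UNDER EXPONENTIAL AND INVERSE GAMMA PRIORS

Claude

*Autonomous unpublished manuscript*

This paper determines how fast the kernel stick-breaking posterior of Norets and Pelenis (2014) converges. The model has Gaussian kernels, normal components with constant means, exponential priors for kernel precisions, and inverse gamma priors for variances. The true conditional density is a standard normal density multiplied by a $\beta$-Hölder function bounded away from zero. The $d$ covariates are supported in the interior of the region containing the kernel centers, and their density is bounded below on some cube. Up to a factor $n^{o(1)}$, the worst-case contraction rate is $n^{-\beta/(2\beta+d+1+\lambda)}$, where

$$\lambda=\max\Big\{2-\frac{(\beta-1)_+}{d},\ 1,\ \frac{4}{d+2}\Big\}.$$

Relative to the minimax rate, the prior thus loses between one and two dimensions. The lower bound for cumulative forecasting loss does not need the interior support condition. With $4/(d+2)$ in place of $\lambda$, it also holds for mixtures of linear regressions.

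## 1. INTRODUCTION

Mixtures with covariate dependent weights let the entire distribution of an outcome vary with covariates. The kernel stick-breaking (KSB) process of Dunson and Park (2008) is a convenient prior for such mixtures. Each component has its own kernel bandwidth and its own variance, and the number of components need not be specified.

Norets and Pelenis (2014), NP hereafter, prove that KSB mixtures are strongly consistent. Their leading example uses exponential priors for the kernel precisions and inverse gamma priors for the variances. They leave convergence rates open and point out that tight rates would require sharper approximation results. This paper finds the best exponent to which their theorem can be improved for that example over Hölder classes.

The benchmark for $\beta$-smooth conditional densities with $d$ covariates is the minimax rate $n^{-\beta/(2\beta+d+1)}$. Up to logarithms, it is attained by the spline priors of Shen and Ghosal (2016) and by the normalized kernel mixtures of Norets and Pati (2017), in which all components share one scale. Norets and Stenborg Petterson (2026) remove the logarithms with orthogonal polynomial priors. For KSB mixtures, the results known to me concern consistency only; see also Pati, Dunson, and Tokdar (2013) for probit stick-breaking.

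The closest work on component specific scales does not involve covariate dependent weights. For Dirichlet location-scale mixtures in dimension $k$ with inverse Wishart covariances, Canale and De Blasi (2017) obtain the upper bound $n^{-\beta/(2\beta+k+2)}$, up to logarithms. Two dimensions are lost because the prior penalizes each concentrated component separately. Naulet and Rousseau (2016) obtain related bounds in regression and note the absence of lower bounds. The same accounting suggests $\lambda=2$ for KSB mixtures. This guess turns out to be correct only for $\beta\le1$.

The paper makes three contributions. First, it proves a lower bound showing that the NP prior is polynomially suboptimal at every smoothness level. The bound holds at a fixed density and along all sample sizes. Second, it proves a matching upper bound. The construction uses the order of the stick breaks to store most of the information about the true density in components that the prior penalizes little. Third, it gives the exponent of cumulative forecasting loss and shows that regression means do not remove the polynomial loss.

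The exact exponent is obtained for Gaussian kernels, Hölder multiples of a normal density, and covariates that stay away from the boundary of the set of kernel centers. The forecasting lower bounds do not use the last condition, and their only requirements on the i.i.d. prior are tail conditions.

Section 2 sets out the model and assumptions. Section 3 contains the lower bounds, and Section 4 derives the exact exponent. Section 5 treats covariate dependent locations. Section 6 discusses the results. The longer proofs are in the Appendix.

## 2. POSTERIOR CONTRACTION FOR CONDITIONAL DENSITIES

Let $X=[0,1]^d$, $d\ge1$. The data $\mathcal D_n$ are $n$ independent draws from a distribution $F_0$ on $\mathbb R\times X$ with density $f_0(y|x)f^x(x)$. Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density in the dimension of its argument, and let $\phi=\phi_1$. The model is

$$p_\theta(y|x)=\sum_{j=1}^\infty\pi_j(x)\phi_{\sigma_j}(y-\mu_j),\qquad \pi_j=v_j\prod_{l<j}(1-v_l),\qquad v_j(x)=\alpha_je^{-Q_j\|x-q_j\|^2}.\tag{2.1}$$

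The $j$th *component* is $\theta_j=(\alpha_j,Q_j,q_j,\mu_j,\sigma_j)\in(0,1]\times[0,\infty)\times X\times\mathbb R\times(0,\infty)$. The sum of the first $m$ terms of (2.1) is denoted by $p_{\theta_{1:m}}$. The law of the sample under $p_\theta f^x$ is $P_\theta^n$.

The distances are

$$\rho(f,p)=\iint|f-p|f^x,\qquad \rho_H^2(f,p)=\iint(\sqrt f-\sqrt p)^2f^x,$$

so that $\rho_H^2\le\rho\le2\rho_H$. Let $KL(p)=\int\log(f_0/p)\,dF_0$ and $V(p)=\int\log^2(f_0/p)\,dF_0$. If $\hat f_t$ is the posterior mean of $p_\theta$ given $\mathcal D_t$, the cumulative forecasting loss is

$$\mathcal R_n=\sum_{t=0}^{n-1}E\,KL(\hat f_t).$$

By the chain rule, $\mathcal R_n$ is the Kullback-Leibler divergence between $F_0^n$ and $\int P_\theta^n\,d\Pi(\theta)$.

Fix $\beta>0$ and $B>1$. The class $\mathcal H$ consists of the densities $f_0(y|x)=\phi(y)g(x,y)$ with

$$\|g\|_{C^\beta(\mathbb R^{d+1})}\le B,\qquad g\ge1/B,\qquad\int\phi(y)g(x,y)\,dy=1\ \text{ for all }x\in\mathbb R^d.$$

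The norm is the usual Hölder norm, under which the constant function 1 has norm one.

**Assumption 2.1.**

(i) $f^x$ is bounded away from zero on some cube.

(ii) The support $X_0$ of $f^x$ is a compact subset of $(0,1)^d$.

Part (i) is used for lower bounds and part (ii) for upper bounds.

**Assumption 2.2.** The $\theta_j$ are i.i.d. under $\Pi$. For some $c>0$, both $E\exp\{c(Q_j+\sigma_j^{-2}+\mu_j^2)\}$ and $E\sigma_j^c$ are finite.

For Gaussian kernels, the stochastic dominance condition in Lemma 4.1 of NP forces $Q_j$ to have an exponential tail. Assumption 2.2 therefore covers all the Gaussian kernel priors of their Example 4.1. It covers in particular their explicit choice, which satisfies the next assumption.

**Assumption 2.3.** The $\theta_j$ are i.i.d. with independent coordinates: $\alpha_j$ is beta, $Q_j$ is exponential, $q_j$ is uniform on $X$, $\mu_j$ is normal, and $\sigma_j^2$ is inverse gamma. The hyperparameters are fixed and otherwise arbitrary.

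Throughout,

$$\lambda=\max\Big\{2-\frac{(\beta-1)_+}{d},\ 1,\ \frac4{d+2}\Big\},\qquad\kappa=d+1+\lambda,\qquad\epsilon_n=n^{-\beta/(2\beta+\kappa)}.\tag{2.2}$$

Note that $(n\epsilon_n^2)^{-\beta/\kappa}=\epsilon_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The following facts are standard consequences of Lemma 8.1 and Theorem 7.1 in Ghosal, Ghosh, and van der Vaart (2000).

**THEOREM 2.1.** *Let $\bar\epsilon_n\to0$ and $n\bar\epsilon_n^2\to\infty$, and let $A_n$ be sets of parameters.*

*(i) Suppose that*

$$\Pi\big(KL(p_\theta)\le\bar\epsilon_n^2,\ V(p_\theta)\le\bar\epsilon_n^2\big)\ge e^{-n\bar\epsilon_n^2}.\tag{2.3}$$

*If some events $\Omega_n$ satisfy $F_0^n(\Omega_n)\to1$ and $\int_{A_n}P_\theta^n(\Omega_n)\,d\Pi\le e^{-4n\bar\epsilon_n^2}$, then $\Pi(A_n|\mathcal D_n)\to0$ in probability.*

*(ii) Suppose that $\rho_H(p_\theta,f_0)\ge\bar\epsilon_n$ on $A_n$, and that $\{p_\theta:\theta\in A_n\}$ is covered by $\exp\{o(n\bar\epsilon_n^2)\}$ balls of $\rho_H$-radius $1/n$. Then there are events $\Omega_n$ with $F_0^n(\Omega_n)\to1$ and $\sup_{A_n}P_\theta^n(\Omega_n)\le e^{-cn\bar\epsilon_n^2}$ for large $n$.*

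## 3. LOWER BOUNDS UNDER LIGHT-TAILED PRIORS

### 3.1. Approximation

Define the *cost* of a finite list of components by

$$\operatorname{cost}(\theta_{1:m})=\sum_{j=1}^m\big(1+Q_j+\sigma_j^{-2}+\mu_j^2\big),$$

and consider the sieve

$$\Theta_m=\Big\{\theta:\ \operatorname{cost}(\theta_{1:m})\le C_0m,\ \ \max_{j\le m}\sigma_j\le e^m,\ \ \sup_{x\in X}\prod_{j\le m}(1-v_j(x))\le e^{-c_0m}\Big\}.$$

**LEMMA 3.1.** *Under Assumption 2.2, the constants $C_0,c_0>0$ can be chosen so that the following hold.*

*(i) $\Pi(\Theta_m^c)\le Ce^{-cm}$.*

*(ii) For every $D>0$ and all large $m$, there is a set $\Gamma_m$ of at most $m^{C}$ component values, with $C=C(D)$, that has the following property. For each $\theta\in\Theta_m$, some $\theta'_{1:m}\in\Gamma_m^m$ satisfies $Q_j'\le Q_j$, $\sigma_j'\ge\sigma_j$, and $\sup_{x\in X}\int|p_\theta-p_{\theta'_{1:m}}|\,dy\le m^{-D}$.*

The lemma is proved in the Appendix. The densities that are hard to approximate are random series. Let $X_1$ be a dyadic cube of side $2^{-\ell_0}$ on which $f^x$ is bounded below. Take $b_1\in C_c^\infty((0,1)^d)$ with $\int b_1=1$, and a nonzero $b_2\in C_c^\infty((0,1))$ with $\int b_2=0$. Put

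$$f_\xi(y|x)=\phi(y)+c_B\sum_{\ell>\ell_0}\ell^{-2}2^{-\ell\beta}\sum_{i,k}\xi_{\ell ik}\,b_1(2^\ell x-i)\,b_2(2^\ell y-k).\tag{3.1}$$

Here $(i,k)$ indexes the dyadic cells of side $2^{-\ell}$ in $X_1\times[0,1]$, and the $\xi_{\ell ik}$ are independent uniform signs. The $\ell$th term has Hölder norm $O(\ell^{-2})$. Hence, for a small enough $c_B>0$, every $f_\xi$ belongs to $\mathcal H$.

**PROPOSITION 3.1.** *Suppose Assumptions 2.1(i) and 2.2 hold. For almost every $\xi$, every $\eta>0$, and all large $m$,*

$$\inf_{\theta\in\Theta_m}\rho(p_\theta,f_\xi)\ge m^{-\beta/\kappa-\eta}.$$

The proof is in the Appendix. At resolution $h$, the density $f_\xi$ contains about $h^{-d-1}$ independent signs. Within the budget, there are too few components with small $\sigma_j$ or large $Q_j$ to encode them. The other components are numerous, so counting parameters is not enough. However, they affect the fine structure in $y$ only through the length of stick that they leave unbroken. That length is smooth in $x$ and monotone in $j$, and these two properties limit the information it can carry.

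### 3.2. Forecasting

**THEOREM 3.1.** *Suppose Assumptions 2.1(i) and 2.2 hold. For almost every $\xi$, if $f_0=f_\xi$, then for every $\eta>0$,*

$$\mathcal R_n\ge n^{1-\eta}\epsilon_n^2\quad\text{for all large }n.$$

**Proof.** It suffices to treat small $\eta$. Let $m=\lfloor n^{1-\eta/2}\epsilon_n^2\rfloor$. By Proposition 3.1, $\rho_H(p_\theta,f_0)\ge\epsilon_n$ on $\Theta_m$ for large $n$. By Lemma 3.1(ii), the log covering number of $\Theta_m$ at radius $1/n$ is $O(m\log m)=o(n\epsilon_n^2)$.

Theorem 2.1(ii) and Lemma 3.1(i) give events with $F_0^n(\Omega_n)\to1$ and $\int P_\theta^n(\Omega_n)\,d\Pi\le Ce^{-cm}$. The data processing inequality then yields

$$\mathcal R_n\ge F_0^n(\Omega_n)(cm-\log C)-\log2.\qquad\blacksquare$$

## 4. THE EXACT EXPONENT

### 4.1. Approximation

The exponent in Proposition 3.1 is attained.

**PROPOSITION 4.1.** *Suppose Assumption 2.1(ii) holds, and let $\eta,D>0$. For all small $h$ and every $f_0\in\mathcal H$, there are a conditional density $f_h$ with $|f_h/f_0-1|\le Ch^\beta$ and a list $\theta^*_{1:m}$ such that*

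*(i) $\operatorname{cost}(\theta^*_{1:m})\le h^{-\kappa-\eta}$ and all $\sigma_j^*\le1$;*

*(ii) $\sup_{x\in X_0}\int|p_{\theta^*_{1:m}}-f_h|\,dy\le h^D$;*

*(iii) the last component has $(\alpha,Q,\mu,\sigma)=(1,0,0,1)$, and its weight is at least $1/(4B)$ on $X_0$.*

The proof is in the Appendix. The idea is as follows.

A direct construction uses $h^{-d-1}$ components, each of cost $h^{-2}$. To do better, divide the covariate cells of side $h$ into $r^d$ periodic classes. A few kernels of width $h$ per cell imprint these classes, one after another, on the unbroken stick. After each class come $h^{-1}$ components that have small variances and flat kernels. Their weights inherit the imprint at no further cost. Between these components, cheaper kernels of width $rh$ adjust the stick so as to encode $f_0$. The total cost is about

$$h^{-d-2}+r^dh^{-3}+r^{-2}h^{-d-3}.$$

Since the stick can only become shorter, the adjustments consume it. They are affordable when $r^{2d}\le h^{1-\beta}$. For $\beta>1$, minimizing the cost under this constraint gives $h^{-\kappa}$.

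**COROLLARY 4.1.** *Under Assumptions 2.1(ii) and 2.3, condition (2.3) holds with $\bar\epsilon_n=n^\eta\epsilon_n$ for every $f_0\in\mathcal H$, every $\eta>0$, and all large $n$.*

**Proof.** Apply Proposition 4.1 with $h=n^{-1/(2\beta+\kappa)}$ and $D=2\beta$. Then $h^\beta=\epsilon_n$ and $h^{-\kappa}=n\epsilon_n^2$. Consider the event that every coordinate of $\theta_{1:m}$ is within $h^{D'}$ of its value in $\theta^*_{1:m}$.

For a large fixed $D'$, inequalities (A.1) and (A.2) in the Appendix give $\int|p_{\theta_{1:m}}-p_{\theta^*_{1:m}}|\,dy\le h^{2\beta}$ on this event. Since $p_{\theta^*_{1:m}}$ integrates to one, the components after the $m$th have total weight at most $h^{2\beta}$. Thus $\rho_H(p_\theta,f_0)\le Ch^\beta$.

The $m$th weight remains above $1/(5B)$ on $X_0$, so $f_0/p_\theta\le Ce^{Cy^2}$ there. Hence $\int(f_0/p_\theta)^a\,dF_0\le C$ for a small fixed $a>0$. Theorem 5 of Wong and Shen (1995) states that, under such a moment bound, $\rho_H\le\epsilon$ implies $KL,V\le C\epsilon^2\log^2(1/\epsilon)$ for small $\epsilon$. The event is therefore contained in the set in (2.3).

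By Assumption 2.3, the probability of the event is at least

$$h^{Cm}\exp\{-C\operatorname{cost}(\theta^*_{1:m})\}\ge\exp\{-Ch^{-\kappa-\eta}\log(1/h)\}\ge\exp\{-n^{1+2\eta}\epsilon_n^2\}.\qquad\blacksquare$$

### 4.2. Posterior Contraction

The next theorem is the main result. Its lower bound follows the scheme of Castillo (2008): a set of sufficiently small prior probability receives no posterior mass.

**THEOREM 4.1.** *Suppose Assumptions 2.1 and 2.3 hold, and let $\epsilon_n$ be given by (2.2).*

*(i) For every $f_0\in\mathcal H$ and every $\eta>0$,*

$$\Pi\big(\rho_H(p_\theta,f_0)>n^\eta\epsilon_n\,\big|\,\mathcal D_n\big)\to0\ \text{ in probability},$$

*and $\mathcal R_n\le n^{1+\eta}\epsilon_n^2$ for large $n$.*

*(ii) For almost every $\xi$, if $f_0=f_\xi$, then for every $\eta>0$,*

$$\Pi\big(\rho(p_\theta,f_0)<n^{-\eta}\epsilon_n\,\big|\,\mathcal D_n\big)\to0\ \text{ in probability},$$

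*and $\mathcal R_n=n^{\kappa/(2\beta+\kappa)+o(1)}$.*

**Proof.** Take a small $\eta$, and set $\bar\epsilon_n=n^\eta\epsilon_n$ and $m=\lceil Mn\bar\epsilon_n^2\rceil$. For a large constant $M$, Lemma 3.1(i), Corollary 4.1, and Theorem 2.1(i) show that $\Pi(\Theta_m^c|\mathcal D_n)\to0$.

(i) Let $A_n=\Theta_m\cap\{\rho_H(p_\theta,f_0)>n^{2\eta}\epsilon_n\}$. Its log covering number is $O(m\log m)=o(n^{1+4\eta}\epsilon_n^2)$. Apply Theorem 2.1(ii) at distance $n^{2\eta}\epsilon_n$, and then Theorem 2.1(i) with $\bar\epsilon_n$. This gives $\Pi(A_n|\mathcal D_n)\to0$. By Jensen's inequality, as in Barron (1998),

$$\mathcal R_n\le n\bar\epsilon_n^2-\log\Pi\big(KL(p_\theta)\le\bar\epsilon_n^2\big)\le2n\bar\epsilon_n^2.$$

(ii) By Proposition 3.1, every $\theta\in\Theta_m$ satisfies $\rho(p_\theta,f_\xi)\ge m^{-\beta/\kappa-\eta}\ge n^{-C\eta}\epsilon_n$ for large $n$, where $C$ depends only on $(\beta,d)$. The claim about $\mathcal R_n$ follows from part (i) and Theorem 3.1.

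Since $\eta$ is arbitrarily small, both parts follow. $\blacksquare$

**Example 4.1**

With one covariate, $\lambda$ equals $2$ for $\beta\le1$, equals $3-\beta$ for $1\le\beta\le5/3$, and equals $4/3$ thereafter. With $d\ge2$, it falls linearly from $2$ at $\beta=1$ to $1$ at $\beta=d+1$ and then stays constant. The table reports $a$ for rates of the form $n^{-a}$.

| $(d,\beta)$ | Minimax | KSB posterior | Direct construction ($\lambda=2$) |
|---|---|---|---|
| $(1,1)$ | $1/4$ | $1/6$ | $1/6$ |
| $(1,2)$ | $1/3$ | $3/11$ | $1/4$ |
| $(2,2)$ | $2/7$ | $4/17$ | $2/9$ |
| $(2,3)$ | $1/3$ | $3/10$ | $3/11$ |

## 5. COVARIATE DEPENDENT LOCATIONS

NP also consider components with means $\mu_j'z(x)$, where $\mu_j\in\mathbb R^{d_z}$ and $z:X\to[0,1]^{d_z}$ is a fixed measurable map. Their simulations use a model of this kind. In Assumption 2.2 and in the cost, read $\mu_j^2$ as $\|\mu_j\|^2$.

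**THEOREM 5.1.** *Consider the model with means $\mu_j'z(x)$ under Assumptions 2.1(i) and 2.2. Let $\kappa'=d+1+4/(d+2)$. For almost every $\xi$, if $f_0=f_\xi$, then for every $\eta>0$,*

$$\mathcal R_n\ge n^{\kappa'/(2\beta+\kappa')-\eta}\quad\text{for all large }n.$$

The proof is in the Appendix. The minimax rate corresponds to the smaller exponent $(d+1)/(2\beta+d+1)$. No fixed set of bounded regressors therefore restores optimal forecasting under these priors.

## 6. DISCUSSION

The tail conditions that NP use to obtain consistency cause a polynomial loss in the worst case. Under Assumptions 2.1 and 2.3, changing the hyperparameters does not affect the exponent. For $\beta>1$, the loss is smaller than a separate penalty on every local feature would suggest, because each kernel shapes the weights of all later components.

Three questions are not settled here. The factor $n^{o(1)}$ is not identified. The upper bound is not proved for covariates that reach the boundary of $X$, so only the forecasting lower bounds are established for such designs. Finally, the exponent in Theorem 5.1 is not claimed to be sharp.

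## APPENDIX: Proofs

As in Lemmas A.1 and A.2 of NP, telescoping gives $|\pi_j-\pi_j'|\le\sum_{l\le j}|v_l-v_l'|$. Hence, for $x\in X$,

$$\int|p_{\theta_{1:m}}-p_{\theta'_{1:m}}|\,dy\le m\sum_{j\le m}|v_j-v_j'|+C\max_{j\le m}\frac{|\mu_j-\mu_j'|+|\sigma_j-\sigma_j'|}{\min(\sigma_j,\sigma_j')}.\tag{A.1}$$

This holds for arbitrary functions $v_j,v_j'$ with values in $[0,1]$. For the functions in (2.1),

$$|v_j-v_j'|\le|\alpha_j-\alpha_j'|+d|Q_j-Q_j'|+2\sqrt d\,Q_j\|q_j-q_j'\|.\tag{A.2}$$

**Proof (Lemma 3.1).**

(i) For large $C_0$, Chernoff's bound shows that the cost restriction fails with exponentially small probability. Markov's inequality does the same for the restriction on $\sigma_j$. The product in the definition of $\Theta_m$ is at most $\prod_{j\le m}(1-\alpha_je^{-dQ_j})$. The mean of this bound is at most $e^{-2c_0m}$ for some $c_0>0$, so Markov's inequality applies again.

(ii) On $\Theta_m$, each coordinate of $(\alpha_j,Q_j,q_j,\mu_j,\log\sigma_j)$, $j\le m$, lies in a fixed interval of length $O(m)$. Round these coordinates to a grid of mesh $m^{-D-4}$, rounding $Q_j$ down and $\sigma_j$ up. By (A.1) and (A.2), the error is at most $Cm^{-D-1}+e^{-c_0m}$. $\blacksquare$

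**Proof (Proposition 3.1).**

Select one of the following cases that applies:

$$\text{(a) }\lambda=\frac4{d+2},\qquad\text{(b) }\lambda=1,\qquad\text{(c) }\lambda=2-\frac{(\beta-1)_+}d.$$

Fix a small $\eta>0$. For large $\ell$, put $h=2^{-\ell}$ and $\delta=h^\eta$. Let $N=|X_1|h^{-d-1}$ be the number of cells at level $\ell$.

Let $H$ be the largest integer power of two not exceeding $\delta^{-2}h^{\lambda/2}$ in cases (a) and (c), and not exceeding $\delta^{-2}h$ in case (b). Then $H\to0$ and $r=H/h\ge\delta^{-2}/2$. Partition $X_1$ into dyadic *blocks* $U$ of side $H$. Consider all $\theta\in\Theta_m$ with

$$h^{-1}\le m\le\delta^{2d+7}h^{-\kappa}.\tag{A.3}$$

In this proof, *negligible* means $O(h^{\beta+1})$. Put $D=2\kappa+\beta+2$, and let $P$ be a large fixed integer depending on $\eta$.

Since $b_2$ is not a polynomial on $[0,1]$, there is a bounded $\psi$, supported on $[0,1]$, that is orthogonal to polynomials of degree at most $P$ and satisfies $\int\psi b_2=1$. Define $Lf\in\mathbb R^N$ by

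$$(Lf)_{ik}=\int_{h(i+[0,1]^d)}\int f(y|x)\,\psi(y/h-k)\,dy\,dx.$$

Then $\|Lf\|_1\le C\int_{X_1}\int|f|\,dy\,dx$. Steps 1–3 establish the following.

*Claim.* There is a family of at most $\exp\{C\delta N\log(1/h)\}$ linear subspaces of $\mathbb R^N$, each of dimension at most $C\delta N$, such that every $Lp_\theta$ under consideration is within $\ell_1$-distance $\delta h^\beta$ of one of them.

*Step 1: recording the expensive components.* By Lemma 3.1(ii), replace $\theta$ by a list in $\Gamma_m^m$, with negligible error. Call component $j$ *narrow* if $Q_j>\delta^2/H^2$ and *wide* otherwise. Call it *sharp* if $\sigma_j<h/\delta$. Let $n_1$ and $n_2$ be the numbers of narrow and of sharp components. The cost restriction and (A.3) give

$$n_1\le C_0mH^2\delta^{-2}\le C\delta^{2d+1}N,\qquad n_2\le C_0mh^2\delta^{-2}\le C\delta^{2d+1}Nr^{-2}.\tag{A.4}$$

In case (b), the first inequality gives the stronger bound $n_1\le C\delta^{2d+1}h^{-d}$.

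The *record* of the list consists of $m$ and of the indices and values of all narrow or sharp components. There are at most $\exp\{C\delta N\log(1/h)\}$ possible records.

Write $\varphi_j=\phi_{\sigma_j}(\cdot-\mu_j)$. If $j$ is not sharp, Taylor's theorem gives

$$\Big|\int\varphi_j(y)\psi(y/h-k)\,dy\Big|\le C(h/\sigma_j)^{P+1}\le C\delta^{P+1}.$$

These components together contribute at most $C\delta^{P+1}/h$ to $Lp$ in $\ell_1$-norm, which is negligible for large $P$. It remains to treat $\sum_{j\text{ sharp}}\pi_j\varphi_j$.

*Step 2: simplifying the weights on a block.* Fix a block $U$ with center $x_U$. Call $j$ *active* in $U$ if $\sup_{x\in U}e^{-Q_j\|x-q_j\|^2}\ge h^D$. On $U$, set $v_j=0$ for inactive $j$. By (A.1), the error at each $x$ is at most $m^2h^D$, which is negligible.

A narrow component is active only in blocks within distance $(H/\delta)\sqrt{D\log(1/h)}$ of its center. It is therefore active in at most $\delta^{-2d}$ blocks.

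A wide active component satisfies $\sqrt{Q_j}\|x_U-q_j\|\le C\sqrt{\log(1/h)}$. On the complex ball $\|z-x_U\|\le H\delta^{-1/2}$, it also satisfies $\sqrt{Q_j}\|z-x_U\|\le\delta^{1/2}$. For small $h$, the entire extension of $v_j$ thus obeys

$$\tfrac12v_j(x_U)\le|v_j(z)|\le2v_j(x_U)\quad\text{on this ball.}\tag{A.5}$$

Put $t_j=\sum_{l<j,\ l\text{ wide}}v_l(x_U)$. Cut the list just before the first index with $t_j>2D\log(1/h)$, if there is one. By (A.5), the discarded components have total weight at most $h^D$ on $U$. The retained wide components satisfy

$$\sum v_j(x_U)\le\Lambda:=2D\log(1/h)+1.$$

For retained $j$, factor the weight as

$$\pi_j=v_jE_jM_j,\qquad E_j=\prod_{l<j,\ l\text{ narrow}}(1-v_l),\qquad M_j=\prod_{l<j,\ l\text{ wide}}(1-v_l).$$

The record determines every $E_j$. By (A.5), $|M_j|\le e^{2\Lambda}\le Ch^{-4D}$ on the complex ball. By Cauchy's estimates, its Taylor polynomial of degree $P$ has error at most $Ch^{-4D}\delta^{P/2}$ on $U$. The same argument applies to $v_jM_j$ when $j$ is wide. For large $P$, therefore,

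$$M_j,\text{ and }v_jM_j\text{ for wide }j,\text{ are within }h^D\text{ on }U\text{ of polynomials of degree at most }P.\tag{A.6}$$

Using (A.6) a bounded number of times per component and block causes a total error $O(mh^D)$, which is negligible.

*Step 3: constructing the subspaces.* Two consequences of (A.6) will be used. In both, $\nu$ ranges over multi-indices with $|\nu|\le P$, and the statements hold up to the errors just described.

(I) For a given function $F(x,y)$, the vector $L(1_UM_jF)$ lies in the span of the vectors $L(1_Ux^\nu F)$. This span has dimension at most $C$.

(II) For a given function $E(x)$ and any set $S$ of retained wide indices, the vector $L(1_UE\sum_{j\in S}v_jM_j\varphi_j)$ lies in the span of the vectors

$$(i,k)\mapsto1\{k=k'\}\int_{U\cap h(i+[0,1]^d)}E(x)x^\nu\,dx,\qquad0\le k'<1/h.$$

This span depends only on $E$ and $U$, and it has dimension at most $C/h$.

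*Case (a).* Apply (I) to each sharp component in each block, with $F=v_jE_j\varphi_j$. The record determines $F$. Since $H^{d+2}\ge h^2$, (A.4) bounds the total dimension by

$$Cn_2H^{-d}\le C\delta Nh^2H^{-d-2}\le C\delta N.$$

In cases (b) and (c), use (I) in this way only for active components that are both sharp and narrow. They require dimension at most $C\delta^{-2d}n_1\le C\delta N$. Let $S_U$ be the set of retained active components that are sharp and wide.

*Case (b).* If $n_1(U)$ narrow components are active in $U$, there are at most $1+n_1(U)$ distinct functions $E_j$. Group $S_U$ accordingly and apply (II). The total dimension is at most

$$Ch^{-1}\big(H^{-d}+\delta^{-2d}n_1\big)\le C\delta N.$$

*Case (c).* Let $k_1=\lceil\delta r^d\rceil$ and $k_2=\lceil\delta r^d/h\rceil$.

The functions $E_j$ take values in $[0,1]$ and are nonincreasing in $j$. Divide the retained indices into at most $k_1$ intervals, on each of which the average of $E_j$ over $U$ varies by at most $1/k_1$. Let $\bar E_j$ be the function $E_l$ at the first index $l$ of the interval containing $j$.

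Separately, divide the retained indices into at most $k_2$ intervals, on each of which $t_j$ varies by at most $\Lambda/k_2$. Define $\bar M_j$ from this second partition in the same way. Monotonicity and (A.5) give

$$\int_U|E_j-\bar E_j|\,dx\le|U|/k_1,\qquad\sup_U|M_j-\bar M_j|\le2\Lambda/k_2.\tag{A.7}$$

Add the endpoints of all these intervals, for all blocks, to the record. There are at most $CH^{-d}k_2\le C\delta N$ endpoints, so the bound on the number of records keeps its form. The enlarged record determines $S_U$ and the $\bar E_j$. Now write

$$\sum_{S_U}\pi_j\varphi_j=\sum_{S_U}\bar E_jv_jM_j\varphi_j+\sum_{S_U}\bar M_jv_j(E_j-\bar E_j)\varphi_j+\sum_{S_U}v_j(E_j-\bar E_j)(M_j-\bar M_j)\varphi_j.$$

Apply (II) to the first sum, once for each interval of the first partition. Apply (I) to the second sum, once for each interval $I$ of the second partition, with $F=\sum_{j\in S_U\cap I}v_j(E_j-\bar E_j)\varphi_j$. The record determines this $F$. The total dimension is at most $CH^{-d}(k_1/h+k_2)\le C\delta N$.

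By (A.5) and (A.7), the $L_1$-norm of the third sum, added over all blocks, is at most

$$\frac{4\Lambda^2}{k_1k_2}\le\frac{4\Lambda^2h}{\delta^2r^{2d}}\le C\Lambda^2\delta^2h^{1+(\beta-1)_+}=o(\delta h^\beta).$$

The second inequality uses $r^{2d}\ge c\,\delta^{-4d}h^{-(\beta-1)_+}$.

In each case the record determines the subspace, and the Claim follows.

*Step 4: counting signs.* This type of argument goes back to Warren (1968). Condition on the signs at all levels other than $\ell$. Then $Lf_\xi=w+\tau\xi_\ell$, where $w$ is fixed, $\xi_\ell$ is uniform on $\{-1,1\}^N$, and $\tau=c_B\ell^{-2}h^{\beta+d+1}$. Enlarge each subspace in the Claim by adjoining $w$.

Suppose $\|L(p_\theta-f_\xi)\|_1\le\tau N/8$. Since $\delta h^\beta=o(\tau N)$, the vector $\xi_\ell$ is then within $\ell_1$-distance $N/4$ of a vector $z$ in one of the subspaces. It therefore disagrees with the sign pattern of $z$ in at most $N/4$ coordinates, where zero is counted as negative.

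By Sauer's lemma, a subspace of dimension $k$ has at most $(N+1)^k$ sign patterns. By Hoeffding's inequality, $\xi_\ell$ is this close to a given pattern with probability at most $e^{-N/8}$. The probability that some $\theta$ under consideration is this close to $f_\xi$ is thus at most

$$\exp\{C\delta N\log(1/h)-N/8\},$$

which is summable in $\ell$. By the Borel-Cantelli lemma, almost surely, for all large $\ell$ and all $m$ satisfying (A.3),

$$\inf_{\Theta_m}\rho(p_\theta,f_\xi)\ge c\,\ell^{-2}h^\beta.$$

Given a large $m$, take the smallest $\ell$ for which the second inequality in (A.3) holds. The first then holds as well, and $h\asymp m^{-1/(\kappa-(2d+7)\eta)}$. Letting $\eta$ tend to zero along a sequence completes the proof. $\blacksquare$

**Proof (Theorem 5.1).**

Because $z$ is bounded, (A.1) and Lemma 3.1 hold for vector-valued $\mu_j$. Repeat the preceding proof in case (a), with $\lambda$ set to $4/(d+2)$, $\kappa$ replaced by $\kappa'$, and $\varphi_j=\phi_{\sigma_j}(y-\mu_j'z(x))$.

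That case does not use the fact that $4/(d+2)$ attains the maximum in (2.2). The bound for components that are not sharp is uniform in their means. Only (I) is needed in Step 3, and it allows $F$ to depend on $(x,y)$ in any way. Hence Proposition 3.1 holds with $\kappa'$, and the proof of Theorem 3.1 applies with $\kappa'$ in place of $\kappa$. $\blacksquare$

**Notation for the upper bound.**

Fix a small $\eta>0$ and a large integer $P$, and put $\delta=h^\eta$. From now on, a quantity is *negligible* if it is $O(h^{-C}\delta^P)$ with an exponent $C$ that does not depend on $P$. Negligible errors can be made smaller than $h^D$ by choosing $P$ last.

For a positive number or function $a$, write $G\in\mathcal S_t(a)$ if

$$|\partial^\nu G|\le C_\nu\,a\,t^{-|\nu|}\quad\text{for all multi-indices }\nu\ge0.$$

The constants may depend on $\eta$ and $P$, but not on $h$, $t$, $f_0$, or any running index.

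Call a positive function $A$ *$t$-regular* if $A\in\mathcal S_t(A)$. Sums of any number of $t$-regular functions with common constants are $t$-regular. By Leibniz's rule, so are the product and the ratio of two of them. Consequently, $\log(1+A)=\int_0^1A(1+\tau A)^{-1}d\tau$ is $t$-regular whenever $A$ is.

To each scale $t\le1$ associate

$$w=\delta t,\qquad s=\delta^2t,\qquad\chi_i(z)=s^e\phi_w(z-si)\quad(z\in\mathbb R^e,\ i\in\mathbb Z^e).$$

The first lemma is a version of Gaussian quasi-interpolation (Maz'ya and Schmidt, 1996). The second adapts the iterative bias correction of Kruijer, Rousseau, and van der Vaart (2010) to stick-breaking products.

**LEMMA A.1.** *Let $G\in\mathcal S_t(a)$ on $\mathbb R^e$, where $a$ is a number. For fixed $p\ge1$ and $w'=w/\sqrt p$, uniformly in $z$,*

$$\sum_iG(si)\,s^e\phi_{w'}(z-si)=\sum_{j=0}^P\frac{(w'^2\Delta/2)^j}{j!}G(z)+O(a\delta^P).\tag{A.8}$$

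*The function $\tilde G=\sum_{j=0}^P(-w^2\Delta/2)^jG/j!$ satisfies $\tilde G-G\in\mathcal S_t(a\delta^2)$ and $\sum_i\tilde G(si)\chi_i=G+O(a\delta^P)$.*

**Proof.** The derivatives of order $k$ of $u\mapsto G(u)\phi_{w'}(z-u)$ have $L_1$-norm $O(aw^{-k})$. Take $k=P+e+1$. By Poisson summation, the left side of (A.8) differs from $G*\phi_{w'}(z)$ by $O(a(s/w)^k)=O(a\delta^P)$. A Taylor expansion of $G$ in the convolution gives (A.8).

Each application of $w^2\Delta$ contributes a factor $\delta^2$, which gives the bound on $\tilde G-G$. Finally, apply (A.8) to $\tilde G$ with $p=1$. The product of the two truncated exponential series is the identity plus terms of degree greater than $P$ in $w^2\Delta$. $\blacksquare$

**LEMMA A.2.** *Let $A$ be $t$-regular on $\mathbb R^d$ with $A\le C$. For small $h$, there are numbers $0<\alpha_i\le\min\{A(si),1/2\}$ such that, uniformly on $X_0$,*

$$\prod_{i:\,si\in X}\Big(1-\alpha_ie^{-\|x-si\|^2/(2w^2)}\Big)=e^{-A(x)}+O(\delta^P).$$

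**Proof.** Let $\gamma=(2\pi)^{-d/2}\delta^d$ and define

$$\mathcal NF=\sum_{\substack{1\le p\le P,\ 0\le j\le P\\(p,j)\ne(1,0)}}\frac{\gamma^{p-1}}{p^{1+d/2}\,j!}\Big(\frac{w^2\Delta}{2p}\Big)^j(F^p).$$

Every term contains a factor $\gamma$ or $w^2\Delta$, and $A$ is bounded. Thus, if $F,F'\in\mathcal S_t(A)$ and $F-F'\in\mathcal S_t(aA)$ for a number $a$, then $\mathcal NF-\mathcal NF'\in\mathcal S_t(\delta aA)$.

Set $F^{(0)}=0$ and $F^{(k+1)}=A-\mathcal NF^{(k)}$. By induction, $F^{(k+1)}-F^{(k)}\in\mathcal S_t(\delta^kA)$. So $F=F^{(P)}$ satisfies

$$F-A\in\mathcal S_t(\delta A),\qquad F+\mathcal NF=A+O(\delta^P).$$

Put $\alpha_i=\gamma F(si)$, which obeys the stated bounds, and $v_i=\alpha_ie^{-\|x-si\|^2/(2w^2)}$. Then

$$v_i^p=\gamma^{p-1}p^{-d/2}F(si)^p\,s^d\phi_{w/\sqrt p}(x-si).$$

Expand $-\log(1-v_i)=\sum_pv_i^p/p$ and sum over $i\in\mathbb Z^d$. Since $\sum_iv_i\le C$ and $\max_iv_i\le C\delta$, the terms with $p>P$ contribute $O(\delta^P)$. By (A.8), the remaining terms sum to $F+\mathcal NF+O(\delta^P)$.

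Centers outside $X$ are a fixed distance from $X_0$, and $w\le\delta$. Removing them changes the sum on $X_0$ by $O(e^{-c/\delta^2})$. $\blacksquare$

**Proof (Proposition 4.1).**

Write $a\lesssim b$ if $a\le C\delta^{-C(d)}b$, where the exponent depends only on $d$. Since $\eta$ is arbitrarily small, it suffices to obtain a total cost $\lesssim h^{-\kappa}$. Write $\approx$ for equality up to a negligible error, uniformly in $x$ and in $L_1(dy)$ when $y$ is present.

*Step 1: breaks.* A *break* $(A,\varphi)$ multiplies the unbroken stick by $e^{-A(x)}$ and assigns the removed mass to the normal density $\varphi$.

If $A$ is constant, the break is a single component with $Q=0$. If $A$ is bounded and $t$-regular, Lemma A.2 implements the break with $\lesssim t^{-d}$ consecutive components. They all have density $\varphi$ and $Q\lesssim t^{-2}$. At most $h^{-C}$ breaks will be used. By (A.1), the total implementation error on $X_0$ is then negligible, so it suffices to construct a sequence of breaks.

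Call a break *neutral* if $\varphi=\phi$. The last component, the one in part (iii), assigns all remaining mass to $\phi$. The resulting mixture is therefore

$$\phi+\sum_j\pi_j(x)(\varphi_j-\phi),\tag{A.9}$$

where the sum is over the breaks that are not neutral and $\pi_j$ is the mass removed by break $j$.

*Step 2: decomposing the true density.* Let $g=f_0/\phi$. Take a real kernel whose Fourier transform is smooth, compactly supported, and equal to one near zero. Let $\bar g_t$ be the convolution of $g$ with this kernel at bandwidth $t$, and set

$$g_t(x,y)=\bar g_t(x,y)+1-\int\phi(y')\bar g_t(x,y')\,dy'.$$

Taylor's theorem and Bernstein's inequality for band-limited functions give

$$\|g_t-g\|_\infty\le Ct^\beta,\qquad g_t\in\mathcal S_t(1),\qquad g_t-g_{2t}\in\mathcal S_t(t^\beta),\qquad\int\phi g_t\,dy=1.$$

Take $f_h=\phi g_h$.

If $\beta\le1$, put $t_0=h$. Otherwise, let $t_0$ be the smallest number of the form $2^jh$ that is at least $\sqrt h$. For each $t\in\{h,2h,\dots,t_0/2\}$, Step 3 constructs a *stage* of breaks that adds $\phi(g_t-g_{2t})$ to (A.9). There are no such stages when $\beta\le1$. Step 5 then adds $\phi(g_{t_0}-1)$, so that the total is $f_h$.

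At scale $t$, the following normal densities are used. For $k\in\mathbb Z$,

$$\phi(y)\chi_k(y)=\omega_k\varphi_k(y),\qquad\omega_k=s\,\phi_{\sqrt{1+w^2}}(sk),\tag{A.10}$$

where $\varphi_k$ is normal with mean $sk/(1+w^2)$ and variance $w^2/(1+w^2)$.

Keep only the indices with $|sk|\le1/\delta$. The omitted $\omega_k$ have a negligible sum. There remain $K\le3\delta^{-3}/t$ indices, and each has $\sigma\le1$ and $\sigma^{-2}+\mu^2\lesssim t^{-2}$. Lemma A.1 with $G=1$ gives $\sum_k\omega_k\varphi_k\approx\phi$ and $\sum_k\omega_k\approx1$.

*Step 3: one stage.* Let $\beta>1$, $t\le\sqrt h$, and $G=g_t-g_{2t}$. The stage starts with a constant unbroken length $S\in[1/2,1]$ and will end with a constant length of at least $S-C\delta$. There are $O(\log(1/h))$ stages, so they can be run consecutively and they leave a length $1-o(1)$.

Put

$$u=2-\lambda=\min\Big\{\frac{\beta-1}d,\ 1,\ \frac{2d}{d+2}\Big\},\qquad r=\lceil\delta^4t^{-u/2}\rceil,\qquad R=r^d,\qquad H=rs.$$

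For $\eta\le u/24$ we have $\delta^4t^{-u/2}\ge\delta^{-2}$. Hence $r\le2\delta^4t^{-u/2}$ and $t\le H\le1$.

Let $I_1,\dots,I_R$ be the residue classes of $\mathbb Z^d$ modulo $r$. For $1\le l\le R$, define

$$W_l=\frac{\delta^P+\sum_{i\in I_l}\chi_i}{R\delta^P+\sum_{i\in\mathbb Z^d}\chi_i},\qquad E_l=1-\delta\sum_{l'\le l}W_{l'},\qquad E_0=1.$$

Then $W_l\approx\sum_{i\in I_l}\chi_i$, and $E_R=1-\delta$ exactly.

These functions are $s$-regular. Indeed, $|\partial^\nu\chi_i(x)|\le C_\nu s^{-|\nu|}\chi_i(x)$ when $\|x-si\|\le t$. The remaining indices satisfy

$$\sum_{i:\,\|x-si\|>t}|\partial^\nu\chi_i(x)|\le C_\nu w^{-|\nu|}e^{-c/\delta^2}\le C_\nu s^{-|\nu|}\delta^P.$$

So the numerator and denominator of $W_l$ are $s$-regular. The same then holds for $W_l$ and for $E_l=1-\delta+\delta\sum_{l'>l}W_{l'}$.

Let $\tilde G$ be given by Lemma A.1 with $e=d+1$. Fix a smooth $\zeta$ that equals one on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. Define

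$$G_{lk}(x)=\sum_{i\in I_l}\tilde G(si,sk)\,\zeta\Big(\frac{x-si}H\Big)\quad(1\le l\le R),\qquad G_{0k}=G_{R+1,k}=0.$$

The summands have disjoint supports, so $G_{lk}\in\mathcal S_H(t^\beta)$.

For $i\in I_l$, the function $G_{lk}$ equals $\tilde G(si,sk)$ within distance $H/4\ge w/(4\delta)$ of $si$. Beyond that distance, the Gaussian tails are negligible. Thus $\sum_lW_lG_{lk}\approx\sum_i\tilde G(si,sk)\chi_i$. Since $E_{l-1}-E_l=\delta W_l$, summation by parts, (A.10), and Lemma A.1 give

$$\frac1\delta\sum_k\omega_k\varphi_k\sum_{l=0}^RE_l(G_{l+1,k}-G_{lk})=\sum_k\omega_k\varphi_k\sum_{l=1}^RW_lG_{lk}\approx\phi G.\tag{A.11}$$

Order the pairs $(l,k)$, $0\le l\le R$, lexicographically as $j=1,\dots,J$, where $J=(R+1)K$. For $j=(l,k)$, put

$$b=\frac\delta{R+1},\qquad z_j=\frac{G_{l+1,k}-G_{lk}}{\delta b},\qquad z_0=z_{J+1}=0.$$

Then $z_j\in\mathcal S_H(\delta^{-2}Rt^\beta)$. Because $ud\le\beta-1$,

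$$J\delta^{-2}Rt^\beta\le C\delta^{-5}r^{2d}t^{\beta-1}\le C\delta^{8d-5}t^{\beta-1-ud}\le C\delta^2.$$

It follows that

$$z_j\in\mathcal S_H(\delta^2/J).\tag{A.12}$$

Define constants by $a_1=e^{-\delta/J}S$ and $a_{j+1}=e^{-\delta/J}(a_j-b\omega_k)$ for $j=(l,k)$. Since $(R+1)b\sum_k\omega_k\le2\delta$, all $a_j$ are at least $S-C\delta$.

For $j=(l,k)=1,\dots,J$, perform the following breaks in order.

1. If $l\ge1$ and $j$ is the first index with this $l$, perform the neutral break with $A=\log(E_{l-1}/E_l)=\log(1+\delta W_l/E_l)$.
2. Perform the neutral break with $A=\delta/J+\log(1+z_{j-1})-\log(1+z_j)$.
3. Assign the constant fraction $b\omega_k/a_j\in(0,1)$ of the unbroken stick to $\varphi_k$.

Close the stage with a break of type 2 for $j=J+1$.

The functions $A$ of type 1 are bounded and $s$-regular. By (A.12), those of type 2 belong to $\mathcal S_H(\delta/J)$ and exceed $\delta/(2J)$. They are therefore bounded and $H$-regular.

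By induction, the unbroken length just before the $j$th break of type 3 is $a_jE_l(1+z_j)$. The final length is the constant $a_{J+1}(1-\delta)\ge S-C\delta$, as promised. The $j$th break of type 3 removes the mass

$$\pi_j=b\,\omega_kE_l(1+z_j).$$

By (A.11),

$$\sum_{j=(l,k)}\pi_j\varphi_k\approx\phi\Big(b\sum_{l=0}^RE_l+G\Big).$$

Since $\int\phi G\,dy=0$, integration over $y$ gives $\sum_j\pi_j\approx b\sum_lE_l$. The stage therefore adds $\phi G$ to (A.9), up to a negligible error.

*Step 4: the cost of a stage.* Recall that $\kappa=d+3-u$.

For type 1, apply Lemma A.2 at scale $s$, so that the centers lie in $\delta^2s\,\mathbb Z^d\cap X$. At a center farther than $t$ from $sI_l$, we have $\alpha\le A\le C\delta^P$. By (A.1), all such components can be deleted with negligible error. Each center is within distance $t$ of at most $C\delta^{-2d}$ points of $s\mathbb Z^d$, so it is kept for at most that many classes $l$. All breaks of type 1 together thus use $\lesssim t^{-d}$ components. Their cost is $\lesssim t^{-d-2}\le t^{-\kappa}$, because $u\le1$.

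The breaks of type 2 cost

$$\lesssim JH^{-d-2}\lesssim r^dt^{-1}(rt)^{-d-2}=r^{-2}t^{-d-3}\lesssim t^{-\kappa}.$$

The breaks of type 3 cost

$$\lesssim Jt^{-2}\lesssim t^{-3-ud/2}\le t^{-\kappa},$$

because $u\le2d/(d+2)$.

Summing over the dyadic scales $t\ge h$ gives a cost $\lesssim h^{-\kappa}$.

*Step 5: the final stage.* The unbroken length is now a constant $S=1-o(1)$. Take $t=t_0$ and $G=g_{t_0}-1/(2B)$. Apply Lemma A.1 in the variable $y$ alone. The resulting $\tilde G$ belongs to $\mathcal S_t(1)$ as a function of $(x,y)$, and $\tilde G\ge1/(4B)$ for small $h$.

The functions $\pi_k(x)=\omega_k\tilde G(x,sk)$ are then $t$-regular, and

$$\sum_k\pi_k\varphi_k\approx\phi G,\qquad\sum_k\pi_k\approx1-\frac1{2B}.$$

The lengths $S_k=S-\sum_{k'\le k}\pi_{k'}$ belong to $\mathcal S_t(1)$ and are at least $1/(3B)$. So they are $t$-regular as well.

For each $k$ in increasing order, perform the break with $A=\log(1+\pi_k/S_k)$ and density $\varphi_k$. This $A$ is bounded and $t$-regular, and the break removes exactly the mass $\pi_k$. The stage adds $\phi(g_{t_0}-1)$ to (A.9), up to a negligible error.

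Its cost is $\lesssim Kt_0^{-d-2}\lesssim t_0^{-d-3}\le h^{-\kappa}$. For the last inequality, note that $t_0=h$ and $\kappa=d+3$ when $\beta\le1$, while $t_0\ge\sqrt h$ and $\kappa\ge d+2$ otherwise.

Finally, append the component $(\alpha,Q,\mu,\sigma)=(1,0,0,1)$. For large $P$, after the breaks are implemented, its weight on $X_0$ is at least $1/(3B)-o(1)\ge1/(4B)$. The mixture is within $h^D$ of $f_h$ in $L_1(dy)$, uniformly on $X_0$. This proves (i)–(iii). $\blacksquare$
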